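# When Is Gossip Worth the Channel? Sharp Asymptotic Thresholds for Version Age with Weak Gossip Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a transmitter that updates $n$ fully connected gossiping receivers over a shared channel, so that each direct transmission silences gossip for one slot. This model is due to Hasan and Arafa. We ask how strong gossip must be before it lowers the optimal Version Age of Information (VAoI) cost to leading order. Links are symmetric, action costs are fixed, and ages are not capped. We let $n\to\infty$ with a fixed ratio $\lambda$ between the mean numbers of packets delivered in a gossip slot and in a direct slot. If the source generates an unboundedly growing number of versions per round of direct transmissions, we prove that gossip helps *if and only if $\lambda>6$*. The converse covers all causal policies with full feedback. Above the threshold, the limiting gain starts at order $(\lambda-6)^2$, and just above it a periodic schedule beats every constant division of the channel. If the mean number of versions per round has a finite limit, the threshold is $\lambda=4$ instead.

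## I. Introduction

Status-update systems are commonly evaluated by the Age of Information (AoI) [1], or by the Version Age of Information (VAoI) [2], which counts the source versions that a receiver has missed. Gossip among receivers can reduce both. When gossip shares a channel with the transmitter, however, every gossip slot displaces a direct transmission.

Hasan and Arafa [3] model this conflict as a Markov Decision Process (MDP). In each slot, the transmitter serves one of $n$ receivers, samples the source, or idles. The receivers gossip only in the last two cases. A direct slot delivers $p$ packets on average, and a gossip slot delivers $np_v$. These packets have different values. A direct packet can carry the current version to the oldest receiver, whereas a gossip packet goes to a random receiver and is often useless.

In this work, we find the ratio $\lambda=np_v/p$ at which gossip starts to pay in a large network. A rough count suggests the answer. Under oldest-first service, receiver ages are spread uniformly over an interval $[0,\beta]$. A direct packet removes age $\beta$, while a gossip packet removes $\beta/6$ on average.

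This count describes only a brief pause in an undisturbed system. A version held by half of the receivers spreads faster by gossip as soon as $\lambda>4$. Moreover, versions generated during a pause later travel together, so the transmitter can create groups of versions and time its next pauses to suit them. Our main result is that, for a fast source, no such strategy lowers the threshold below six. For a slow source, the threshold does fall to four.

### A. Related Works

The closest work is [3], which proves a sampling threshold and, for symmetric links, the optimality of serving an oldest receiver. It also proves a transmit-or-idle threshold on states with $n-1$ equally old receivers. That result assumes $1-(1-p_v/(n-1))^{n-1}>p$, which requires $p_v>p$. The two-receiver problem is treated in [4], [5], and [5] shows that the direction of the threshold reverses at $p_v=p$. These works compare actions in a given state. We study the optimal cost itself, and find that gossip begins to matter when $p_v$ is of order $p/n$.

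Without gossip, oldest-first service is AoI-optimal in symmetric broadcast networks [6]. With fixed source and gossip rates, the fully connected network has logarithmic VAoI [2]; later developments are surveyed in [7]. A constant split between a node's own traffic and relayed traffic is optimized on rings in [8], and threshold policies for an energy-harvesting gossip network are obtained in [9].

Logistic mean-field equations for age under base-station injection and peer contacts appear in [10]. Injection strategies for cellular offloading are optimized in [11]. In those models, injection does not silence peer contacts.

Three of our tools are standard. The fluid approximation follows the martingale method of [12], [13]. Lemma 2 is an elementary property of autocorrelations. Testing a constant control against a sinusoid is the classical frequency test of periodic control [14]. The main new ingredient is Proposition 3, a global lower bound over all schedules. We are not aware of an earlier determination of either threshold.

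### B. Contributions

We address the following question:

> *How many gossip packets must a slot deliver before it is worth giving up one direct packet?*

We assume symmetric links, uncapped ages, fixed $p$, $\lambda$ and action costs, and $n\to\infty$. Let $\beta$ be the mean number of versions generated in $n/p$ slots.

- For $\beta\to\infty$, we show that the normalized optimal cost converges to the value of a deterministic control problem. This value equals the no-gossip value exactly when $\lambda\le6$ (Theorem 1).
- We show that the limiting gain is of order $(\lambda-6)^2$ as $\lambda\downarrow6$, and that constant channel sharing is strictly suboptimal there (Theorem 2).
- When $\beta$ has a finite limit, we prove that the threshold is four. For $\beta\to0$, we obtain the limiting cost in closed form (Theorem 3).

## II. System Model

We use the symmetric model of [3], without the age cap introduced there for computation.

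### A. System State and Actions

In slot $t\ge0$, the source generates a version if $\delta(t)=1$. The $\delta(t)$ are independent Bernoulli variables with mean $\alpha\in(0,1]$. The state $(v_{tx},v_1,\ldots,v_n)$ lists the VAoIs of the transmitter and the receivers at the beginning of a slot. Initially, all are zero.

The transmitter observes the state and selects one of the following actions, which is applied after $\delta(t)$ is realized.

- *Transmit to receiver $i$*, at cost $C_{\rm tx}\ge0$. The receiver obtains the transmitter's version with probability $p\in(0,1]$.
- *Sample*, at cost $C_s\ge0$. The transmitter obtains the current version.
- *Idle*, at no cost.

Sampling and idle slots are *gossip slots*. In a gossip slot, each receiver sends its version to a uniformly chosen other receiver, with success probability $p_v$. All choices and link outcomes are independent, and receivers keep the freshest version available to them.

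### B. Problem Formulation

A policy $\pi$ may be randomized and may use the entire past. Writing $C(u(t))$ for the action cost, its average cost is

$$
\rho^\pi=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\sum_{i=1}^n v_i(t+1)+C(u(t))\Big].\tag{1}
$$

Let $\gamma_\pi$ be the limit superior of the expected fraction of gossip slots among the first $T$ slots.

We fix $p$, $C_s$, $C_{\rm tx}$ and $\lambda\ge0$, allow $\alpha$ to depend on $n$, and set

$$
p_v=\frac{\lambda p}{n},\qquad N=\frac np,\qquad \beta=\alpha N,\qquad J_n^\pi=\frac{\rho^\pi}{\alpha nN},\qquad J_n^\star=\inf_\pi J_n^\pi.\tag{2}
$$

Thus $N$ is the mean duration of a round of direct transmissions, and $\lambda=0$ is the network without gossip. Constants in $O(\cdot)$ may depend on the fixed parameters, but not on $n$, $\alpha$ or $\pi$.

### C. Decomposition by Versions

Give a sample taken in slot $r$ the timestamp $r$, and give the initial content the timestamp $-1$. Among packets with the same version, let receivers keep the later timestamp. This convention does not affect any VAoI.

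Let $x_{r,j}$ be the fraction of receivers whose timestamp is at least $r$ at the beginning of slot $r+j$. Then $x_{r,0}=0$, and

$$
\sum_{i=1}^n v_i(t)=n\sum_{r=0}^{t-1}\delta(r)\,(1-x_{r,t-r}).\tag{3}
$$

Suppose $x_{r,j}=x$. A direct slot increases this fraction by at most $1/N$ in expectation. Equality holds if the transmitter has timestamp at least $r$ and its target does not. In a gossip slot, the expected increase is

$$
(1-x)\Big[1-\Big(1-\frac{p_v}{n-1}\Big)^{nx}\Big]=\frac{\lambda x(1-x)}{N}+O(n^{-2}).\tag{4}
$$

In either case the increment has second moment $O(n^{-2})$, because a gossip slot delivers a $\mathrm{Bin}(n,p_v)$ number of packets. These statements remain true after conditioning on the entire source sequence, which is independent of the links.

## III. Properties of the Fluid Model

We now measure time in units of $N$ slots. A *schedule* is a measurable periodic function $w:\mathbb R\to[0,1]$, of any period, giving the share of the channel assigned to gossip. We write $\langle\cdot\rangle$ for the average over $s$ in one period.

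Let $P_\lambda(x)=1-\lambda x(1-x)$. The fraction of receivers reached at age $a$ by a version born at time $s$ is modeled by

$$
F_s'(a)=1-w(s+a)P_\lambda(F_s(a)),\qquad F_s(0)=0,\tag{5}
$$

stopped when it reaches $1$. Each $F_s$ is nondecreasing. Since solutions cannot cross, earlier versions stay ahead:

$$
F_{s'}(t-s')\ge F_s(t-s),\qquad s'\le s\le t.\tag{6}
$$

Define

$$
A_L(w)=\Big\langle\int_0^L(1-F_s(a))\,da\Big\rangle,\qquad A=A_\infty,\qquad \Gamma(\lambda)=\inf_w A(w).\tag{7}
$$

For a constant schedule $w\equiv\gamma<1$, a change of variables and the symmetry $x\leftrightarrow1-x$ give

$$
A(\gamma)=\frac12\int_0^1\frac{dx}{1-\gamma P_\lambda(x)}.\tag{8}
$$

In particular, $A(0)=1/2$. The next three statements connect this model to the MDP.

**Proposition 1 (Fluid Converse).** *Fix $L\ge1$ and $g,\eta\ge0$. Suppose $A_L(w)\ge g+\eta\langle w\rangle^2$ for every schedule. Then every policy satisfies*

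$$
J_n^\pi\ge g+\eta\gamma_\pi^2-O(\beta^{-1/2}).
$$

*Proof.* See Appendix A. ∎

**Proposition 2 (Fluid Achievability).** *For every fixed schedule with $\langle w\rangle<1$,*

$$
J_n^\star\le A(w)+O(n^{-1/2})+\frac{C_s+C_{\rm tx}}{n\beta}.
$$

*Proof.* See Appendix B. ∎

**Lemma 1 (Truncation).** *As $L\to\infty$, $\inf_w A_L(w)\to\Gamma(\lambda)$.*

*Proof.* See Appendix C. ∎

## IV. Lower Bound on the Fluid Cost

We bound the fluid cost from below by a quadratic form in the schedule. Its negative terms are then charged to pairs of nearby gossip instants, using the following lemma. Define

$$
R(\tau)=\langle w(s)w(s+\tau)\rangle,\qquad \Delta(\tau)=(1-3|\tau|)^+,\qquad \Theta=\int_0^{1/3}\Delta(\tau)R(\tau)\,d\tau.
$$

The autocorrelation $R$ is even and nonnegative.

**Lemma 2 (Window Inequality).** *For every real $c$,*

$$
\int_{\mathbb R}\Delta(\tau-c)R(\tau)\,d\tau\le2\Theta.\tag{9}
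$$

*Moreover, $\Theta\ge\langle w\rangle^2/6$.*

*Proof.* Let $W(s)=\int_0^{1/3}w(s+a)\,da$. The integral in (9) equals $3\langle W(s)W(s+c)\rangle$. By the Cauchy–Schwarz inequality, this is at most $3\langle W^2\rangle=2\Theta$. Also, $\langle W^2\rangle\ge\langle W\rangle^2=\langle w\rangle^2/9$. ∎

**Proposition 3 (Critical Inequality).** *For every $\lambda\ge0$ and every schedule with $\langle w\rangle=\gamma$,*

$$
A_1(w)\ge\frac12+\frac{\gamma^2}{500}-(\lambda-6)^+\gamma.\tag{10}
$$

*Proof.* Write $\varepsilon=(\lambda-6)^+$, $P=P_6$ and $\kappa(a)=6(1-2a)$. For fixed $s$, abbreviate $w(s+a)$ to $w_a$.

*Step 1: Reduction to pairs of gossip instants.* Let $y(a)=a-F_s(a)$. We have $F_s'\le1-w_aP_\lambda(F_s)$ almost everywhere, even after stopping. Also, $P_\lambda\ge P-\varepsilon/4$ on $[0,1]$, and

$$
P(a-y)=P(a)+\kappa(a)y+6y^2.
$$

Therefore,

$$
y'(a)\ge w_a\big[P(a)-\varepsilon/4+\kappa(a)y(a)\big],\qquad y(0)=0.
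$$

An integrating factor now gives

$$
\int_0^1(1-F_s)\,da=\frac12+\int_0^1y\,da\ge\frac12+\int_0^1w_a\Big(P(a)-\frac\varepsilon4\Big)\Lambda(a)\,da,\tag{11}
$$

where

$$
\Lambda(a)=\int_a^1\exp\Big(\int_a^b\kappa(c)w_c\,dc\Big)db.
$$

Since $\Lambda'=-1-\kappa w\Lambda$ and $\Lambda(1)=0$,

$$
\Lambda(a)=1-a+\int_a^1\kappa(b)\Lambda(b)w_b\,db.
$$

Substitute this identity into the term of (11) containing $P$, and average over $s$. The linear part vanishes, because $\int_0^1(1-a)P(a)\,da=0$. Since $\Lambda(a)\le(1-a)e^{3/2}$, the term containing $\varepsilon$ is at least $-e^{3/2}\varepsilon\gamma/8\ge-\varepsilon\gamma$. Hence $A_1(w)\ge1/2-\varepsilon\gamma+X$, where

$$
X=\Big\langle\iint_{0\le a\le b\le1}P(a)\kappa(b)\Lambda(b)\,w_aw_b\,da\,db\Big\rangle.\tag{12}
$$

It remains to show that $X\ge\gamma^2/500$.

*Step 2: Bounds that do not depend on the schedule.* Let $\zeta=\zeta(b)=(1/2-b)^+$. Since $\kappa$ is positive only below $1/2$,

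$$
0\le\Lambda(b)\le(1-b)e^{6\zeta^2}.
$$

By Jensen's inequality,

$$
\Lambda(1/2)\ge\int_0^{1/2}e^{-6z^2}dz\ge\tfrac12e^{-1/2}>0.3.
$$

On $[0,1/2]$ we have $\Lambda'\le-1$, so $\Lambda(b)\ge\zeta+0.3$ there. Consequently, on $[0,1]$,

$$
\ell(b)-q(b)\le\kappa(b)\Lambda(b)\le U(b),\tag{13}
$$

where

$$
\ell(b)=12\zeta(\zeta+0.3),\qquad q(b)=12\big(b-\tfrac12\big)^+(1-b),\qquad U(b)=12\zeta(1-b)e^{6\zeta^2}.
$$

Because $w_aw_b\ge0$, we may apply the lower bound in (12) where $P(a)\ge0$, and the upper bound where $P(a)\le0$. Averaging then replaces $w_aw_b$ by $R(b-a)$.

The roots of $P$ are $a_0=1/2-\sqrt3/6$ and $1-a_0$. Direct integration gives

$$
\mu_0=\int_0^{a_0}P(a)\,da=\frac{\sqrt3}{18},\qquad \mu_1=\int_0^{a_0}aP(a)\,da=\frac{\sqrt3}{36}-\frac1{24},\qquad \frac{\mu_1}{\mu_0}=\frac12-\frac{\sqrt3}4.
$$

*Step 3: The range $0\le a\le a_0$.* Here $P\ge0$. The function $\ell$ is convex, and $\sqrt3/4>0.433$. For $0\le\tau\le1/3$, Jensen's inequality therefore gives

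$$
\int_0^{a_0}P(a)\ell(a+\tau)\,da\ge12\mu_0(0.433-\tau)(0.733-\tau)\ge3.58\,\mu_0\Delta(\tau).
$$

The last step holds because $12\tau^2-3.252\tau+0.228668$ has negative discriminant. Larger lags contribute nonnegatively, so $\ell$ contributes at least $3.58\mu_0\Theta$.

For $b\in[1/2,1]$ and $z=|b-3/4|$, we have

$$
q(b)=\tfrac34-12z^2\le0.91\,\Delta(z),
$$

because $12z^2-2.73z+0.16$ has negative discriminant. By (9), $\int_a^1q(b)R(b-a)\,db\le1.82\Theta$ for each $a$. The total contribution of this range is thus at least

$$
1.76\,\mu_0\Theta\ge0.1693\,\Theta.\tag{14}
$$

*Step 4: The range $a_0\le a\le1-a_0$.* Here $P\le0$. Since $U$ vanishes above $1/2$, only $a\le1/2$ contributes to the bound. Put $z=1/2-a$, so that $0\le z\le1/3$. For $\tau\ge0$ we have $(z-\tau)^+\le z\Delta(\tau)$, and hence

$$
U(a+\tau)\le12z(1-a_0)e^{6z^2}\Delta(\tau).
$$

Also $|P(a)|=1/2-6z^2$. With $u=6z^2$, the contribution is at least

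$$
-(1-a_0)\Theta\int_0^{1/2}\big(\tfrac12-u\big)e^u\,du=-(1-a_0)\big(\sqrt e-\tfrac32\big)\Theta\ge-0.1174\,\Theta.\tag{15}
$$

*Step 5: The range $1-a_0\le a\le1$.* Here $P\ge0$. For $a\le b\le1$,

$$
q(b)\le6(1-b)\le6(1-a)\Delta(b-a).
$$

The contribution is at least

$$
-6\mu_1\Theta\ge-0.0387\,\Theta.\tag{16}
$$

Adding (14)–(16) gives $X\ge0.013\,\Theta$. By Lemma 2, $X\ge0.013\gamma^2/6\ge\gamma^2/500$. ∎

## V. Gossip Threshold for a Fast Source

We call the source *fast* if $\beta\to\infty$. This includes every fixed $\alpha$, and in particular $\alpha=1$, for which VAoI measures elapsed time.

**Theorem 1 (Threshold Six).** *Under the scaling (2), suppose $\beta\to\infty$. Then $J_n^\star\to\Gamma(\lambda)$ for every $\lambda\ge0$, and*

$$
\Gamma(\lambda)=\tfrac12\quad\text{for }\lambda\le6,\qquad \Gamma(\lambda)<\tfrac12\quad\text{for }\lambda>6.
$$

*For $\lambda\le6$, moreover, $J_n^\star=1/2+O(\beta^{-1/2})$, and every policy satisfies*

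$$
J_n^\pi\ge\frac12+\frac{\gamma_\pi^2}{500}-O(\beta^{-1/2}).\tag{17}
$$

*Proof.* Proposition 1 with $\eta=0$ gives $\liminf J_n^\star\ge\inf_wA_L(w)$ for every $L\ge1$. By Lemma 1, $\liminf J_n^\star\ge\Gamma(\lambda)$. Schedules with $\langle w\rangle=1$ have infinite cost, so Proposition 2 gives $\limsup J_n^\star\le\Gamma(\lambda)$.

For $\lambda\le6$, Propositions 1 and 3 give (17). Proposition 2 with $w\equiv0$ gives the matching upper bound, since $\beta\le n/p$.

Finally, the derivative of (8) at $\gamma=0$ is $(6-\lambda)/12$. For $\lambda>6$, a small constant share therefore has cost below $1/2$. ∎

**Remark 1.** For $\lambda\le6$, it is asymptotically optimal to sample once every $\lceil\sqrt N\rceil$ slots and to serve an oldest receiver in every other slot. Conversely, (17) shows that every asymptotically optimal sequence of policies gives gossip a vanishing share of the channel. This holds even at $\lambda=6$.

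## VI. Schedules Above the Threshold

Constant schedules locate the threshold correctly, so one might expect them to be optimal beyond it. They are not.

**Theorem 2 (Quadratic Onset and Periodic Improvement).** *Let $\lambda=6+\varepsilon$ with $\varepsilon\downarrow0$. The best constant schedule has cost*

$$
\frac12-\frac5{288}\varepsilon^2+O(\varepsilon^3).
$$

*There is a constant $c>5/288$ such that, for all sufficiently small $\varepsilon>0$,*

$$
\frac12-125\varepsilon^2\le\Gamma(6+\varepsilon)\le\frac12-c\,\varepsilon^2.
$$

*Proof.* Minimizing (10) over $\gamma$ gives the lower bound.

Let $h_\lambda(x)=(1-x)P_\lambda(x)$. Integrating the derivative of $(1-F_s)^2/2$ gives, for $\langle w\rangle<1$,

$$
\int_0^\infty(1-F_s(b))\,db=\frac12+\int_0^\infty w_b\,h_\lambda(F_s(b))\,db.
$$

Suppose $0\le w\le\varepsilon$. Then $F_s$ reaches $1$ at age $1+O(\varepsilon)$. Until then,

$$
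F_s(b)=b-\int_0^bP(a)w_a\,da+O(\varepsilon^2),
$$

uniformly in $s$ and $w$. Expand $h_\lambda$ around $b$. Since $h_\lambda(1)=0$, moving the upper limit from the completion age to $1$ changes the integral by $O(\varepsilon^3)$. Using $\int_0^1h_\lambda=-\varepsilon/12$, we obtain

$$
A(w)=\frac12-\frac{\varepsilon\langle w\rangle}{12}+\int_0^1K(\tau)R(\tau)\,d\tau+O(\varepsilon^3),\tag{18}
$$

where

$$
K(\tau)=-\int_0^{1-\tau}P(a)h_6'(a+\tau)\,da=\frac35-\tau-3\tau^2+4\tau^3+3\tau^4-\frac{18}5\tau^5.
$$

We have $\int_0^1K=1/10$. A constant share $\gamma\le\varepsilon$ therefore costs

$$
\frac12-\frac{\varepsilon\gamma}{12}+\frac{\gamma^2}{10}+O(\varepsilon^3).
$$

At $\gamma=\varepsilon$, this exceeds $A(0)$ for small $\varepsilon$. Since (8) is convex in $\gamma$, the best constant share lies in $[0,\varepsilon]$. The quadratic is minimized at $\gamma=5\varepsilon/12$, which proves the first claim.

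Now take $w(s)=\gamma(1+\cos\omega s)$, with $\gamma=5\varepsilon/12$ and $\omega=7\pi/2$. Then $0\le w\le\varepsilon$ and $R(\tau)=\gamma^2(1+\frac12\cos\omega\tau)$. Repeated integration by parts gives

$$
\int_0^1K(\tau)\cos\omega\tau\,d\tau=\frac1{\omega^2}-\frac{18}{\omega^3}+\frac{24}{\omega^4}+\frac{360}{\omega^5}+\frac{432}{\omega^6}<-0.001.
$$

By (18), this schedule improves on the best constant share by a positive multiple of $\varepsilon^2$. ∎

**Remark 2.** The last display shows that the quadratic form in (18) is not positive semidefinite. The fluid cost is therefore not convex in the schedule near the threshold, so Proposition 3 does not follow from a convexity argument. Its proof uses both $R\ge0$ and the window inequality.

## VII. Gossip Threshold for a Slow Source

When $\beta$ stays bounded, a positive fraction of versions travel through the network alone. The transmitter can then choose the faster mechanism for each of them. Define

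$$
\Psi(x)=\int_x^1\frac{1-y}{\max\{1,\lambda y(1-y)\}}\,dy,\qquad \Gamma_0(\lambda)=\Psi(0).
$$

For $\lambda\le4$, we have $\Gamma_0=1/2$. For $\lambda>4$, with $\sigma=\sqrt{1-4/\lambda}$,

$$
\Gamma_0(\lambda)=\frac{1-\sigma}2+\frac1\lambda\ln\frac{1+\sigma}{1-\sigma}<\frac12.\tag{19}
$$

**Theorem 3 (Threshold Four).** *Under the scaling (2), suppose $\beta\to\beta_0\in[0,\infty)$. Then*

$$
\Gamma_0(\lambda)\le\liminf_{n\to\infty}J_n^\star\le\limsup_{n\to\infty}J_n^\star\le\frac12-e^{-2\beta_0}\Big(\frac12-\Gamma_0(\lambda)\Big).
$$

*Hence $J_n^\star\to1/2$ for $\lambda\le4$, and $\limsup J_n^\star<1/2$ for $\lambda>4$. If $\beta_0=0$, then $J_n^\star\to\Gamma_0(\lambda)$.*

*Proof.* Every solution of (5) has speed at most $\max\{1,\lambda F_s(1-F_s)\}$. The trajectory with this maximal speed finishes by age $1$ and has cost $\Gamma_0$. Thus $\int_0^1(1-F_s)\ge\Gamma_0$. Estimate (22) of Appendix A holds conditionally on the source sequence. Combining it with (3) gives $J_n^\star\ge\Gamma_0-O(n^{-1/2})$.

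We prove the upper bound in three steps.

*Step 1: The policy.* Suppose $z\ge1$ receivers lack a given version, and let $V(z)=z(z+1)/(2p)$. Transmitting that version, or a later one, to one of them decreases $V$ by $z$ in expectation. If a gossip slot reaches $\xi$ of them, the expected decrease is

$$
G(z)=\frac1p\,\mathbb E\Big[z\xi-\frac{\xi(\xi-1)}2\Big].
$$

Call $z$ *favorable* if $G(z)\ge z$. The variable $\xi$ is at most a $\mathrm{Bin}(n-z,zp_v/(n-1))$ variable, so $\mathbb E[\xi(\xi-1)]\le(zp_v)^2$. It follows that $\mathbb E\xi\ge p$ for favorable $z$, and $\mathbb E\xi\le p+O(1/n)$ otherwise.

Consider the stationary policy that applies the first applicable rule below.

1. Sample if $v_{tx}>0$.
2. Idle if all receivers are fresh, or if $\max_iv_i=1$ and the number of stale receivers is favorable.
3. Serve a receiver with the largest VAoI.

Slot $t$ can be a sampling slot only if $\delta(t-1)=1$. Every successful direct transmission gives some receiver a version that it lacked. The average action cost is therefore at most $\alpha(C_s+NC_{\rm tx})=o(\alpha nN)$.

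*Step 2: A version traveling alone.* Suppose one version is generated in an entirely fresh system, and none follows. After the sampling slot, $z$ is a Markov chain started at $n$. By Step 1 and (4), its mean decrease at $x=1-z/n<1$ is at least $p$, and equals

$$
p\max\{1,\lambda x(1-x)\}+O(1/n).
$$

Let $S$ be its absorption time. Let $Y^\circ$ and $Z$ be the sums of $z$ and of $(G(z)-z)^+$, respectively, over the slots before absorption.

The expected absorption time is at most $N$ from every state, so $\mathbb ES^2=O(N^2)$. Fix $\eta>0$ and let $k=\lceil(1+\eta)N\rceil$. The decrements have mean at least $p$ and bounded second moments. Chebyshev's inequality for their martingale part gives $\mathbb P(S>k)\to0$.

Telescoping $V$ gives $V(n)=\mathbb E[Y^\circ+Z]$. Since $\Psi'$ is Lipschitz, $nN\Psi(x)$ decreases by $z+O(1)$ per slot in expectation. Hence $\mathbb EY^\circ=nN\Gamma_0+O(N)$. Finally, $Z\le O(n)S$, so the Cauchy–Schwarz inequality gives $\mathbb E[Z\mathbf 1\{S>k\}]=o(nN)$. Therefore,

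$$
\mathbb E\big[Z\,\mathbf 1\{S\le k\}\big]=nN\big(\tfrac12-\Gamma_0+o(1)\big).\tag{20}
$$

*Step 3: An arbitrary version.* Condition on $\delta(r)=1$. For $t>r$, let $z(t)$ count the receivers lacking this version at the beginning of slot $t$, and put $Y=\sum_{t>r}z(t)$.

While $z(t)>0$, a direct slot decreases $V$ by $z(t)$ in expectation. In an idle slot, this version must be the only unfinished one, so the expected decrease is $z(t)$ plus the nonnegative surplus $G(z(t))-z(t)$. Let $Z_r$ be the total surplus.

Sampling slots do not increase $V$. Their expected contribution to $Y$ is at most $n+\alpha\mathbb EY$, because for $t\ge r+2$ we have $z(t)\le z(t-1)$, and $z(t-1)$ is independent of $\delta(t-1)$. Applying these facts to finite partial sums and passing to the limit gives

$$
(1-\alpha)\mathbb EY\le V(n)+n-\mathbb EZ_r.\tag{21}
$$

Let $r>k$, and suppose no version is generated in the $k+1$ slots before $r$. After the first of these slots, the number of stale receivers has mean decrease at least $p$ until it vanishes. As in Step 2, the system is then entirely fresh at the beginning of slot $r$ with probability $1-o(1)$.

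If, in addition, no version is generated in the $k+1$ slots after $r$, then $z(t)$ follows the chain of Step 2 for $k$ steps. By independence,

$$
\mathbb EZ_r\ge(1-o(1))(1-\alpha)^{2k+2}\,\mathbb E\big[Z\,\mathbf 1\{S\le k\}\big],
$$

uniformly in $r>k$. Here $\alpha\to0$ and $(1-\alpha)^{2k+2}\to e^{-2(1+\eta)\beta_0}$. Substituting this bound and (20) into (21), summing by (3), and letting $\eta\downarrow0$ completes the proof. ∎

**Remark 3.** The gain for $4<\lambda\le6$ requires observing the source. Suppose a policy uses only past actions, link outcomes and private randomness. Its timestamps are then independent of the source sequence, so the error $2\sqrt{L/\beta}$ in (23) is absent. For $\lambda\le6$, such a policy satisfies $J_n^\pi\ge1/2-O(n^{-1/2})$ at every source rate.

## VIII. Numerical Results

The table gives the limit of $J_n^\star$, obtained by evaluating the formulas above. The first row is $\Gamma_0$, rounded to three decimals. The upper bounds in the second row evaluate (8) at $\gamma=0.4$, $0.6$ and $0.75$, respectively.

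| $\lambda$ | $\le4$ | $5$ | $6$ | $8$ | $12$ | $24$ |
|---|---|---|---|---|---|---|
| $\beta\to0$ | $0.500$ | $0.469$ | $0.431$ | $0.367$ | $0.283$ | $0.172$ |
| $\beta\to\infty$ | $0.500$ | $0.500$ | $0.500$ | $\le0.467$ | $\le0.377$ | $\le0.233$ |

At $\lambda=6$, gossip lowers the limiting cost by about $14\%$ for a very slow source, and leaves it unchanged for a fast one.

## IX. Conclusion

We determined when gossip lowers the leading-order optimal cost in a large symmetric shared-channel network with fixed action costs and $p_v=\lambda p/n$. A gossip slot must deliver more than six times as many packets as a direct slot if the source is fast, and more than four times as many if it is slow. The difference arises because a fast source keeps versions at every stage of dissemination, and one channel decision applies to all of them.

For $\lambda>6$, we characterized the fast-source limit variationally but did not find an optimal schedule. Theorem 2 shows that, near the threshold, no constant schedule is optimal. Heterogeneous links and action costs that grow with $n$ also remain open.

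## References

[1] S. Kaul, R. D. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] R. D. Yates, "The age of gossip in networks," in *Proc. IEEE ISIT*, 2021.

[3] I. Hasan and A. Arafa, "Optimal sampling and transmission policy for information freshness in gossip networks," arXiv:2611.10952, 2026.

[4] I. Hasan and A. Arafa, "Transmit or idle: Efficient AoI optimal transmission policy for gossiping receivers," in *Proc. IEEE ICC*, 2026, arXiv:2602.12264.

[5] I. Hasan and A. Arafa, "Semantic freshness optimal sampling and transmission for gossiping receivers," arXiv:2608.31140, 2026.

[6] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, 2018.

[7] P. Kaswan, P. Mitra, A. Srivastava, and S. Ulukus, "Age of information in gossip networks: A friendly introduction and literature survey," *IEEE Trans. Commun.*, vol. 73, no. 8, 2025.

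[8] J. Selen, Y. Nazarathy, L. L. H. Andrew, and H. L. Vu, "The age of information in gossip networks," arXiv:1310.7919, 2013.

[9] E. Delfani and N. Pappas, "Version age-optimal cached status updates in a gossiping network with energy harvesting sensor," *IEEE Trans. Commun.*, vol. 73, no. 4, 2025.

[10] A. Chaintreau, J.-Y. Le Boudec, and N. Ristanovic, "The age of gossip: Spatial mean field regime," in *Proc. ACM SIGMETRICS*, 2009.

[11] V. Sciancalepore, D. Giustiniano, A. Banchs, and A. Hossmann-Picu, "Offloading cellular traffic through opportunistic communications: Analysis and optimization," *IEEE J. Sel. Areas Commun.*, vol. 34, no. 1, 2016.

[12] T. G. Kurtz, "Solutions of ordinary differential equations as limits of pure jump Markov processes," *J. Appl. Probab.*, vol. 7, no. 1, 1970.

[13] N. Gast, B. Gaujal, and J.-Y. Le Boudec, "Mean field for Markov decision processes: From discrete to continuous optimization," *IEEE Trans. Autom. Control*, vol. 57, no. 9, 2012.

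[14] S. Bittanti, G. Fronza, and G. Guardabassi, "Periodic control: A frequency domain approach," *IEEE Trans. Autom. Control*, vol. 18, no. 1, 1973.

## Appendix A: Proof of Proposition 1

Let $m=\lfloor LN\rfloor$, and fix a horizon $T>m$. For $0\le s<T/N$, let $w(s)$ indicate whether slot $\lfloor Ns\rfloor$ is a gossip slot. Extend this random function periodically. Then $\langle w\rangle$ is the fraction of gossip slots among the first $T$.

*Tracking one timestamp.* Fix $0\le r\le T-m$, and condition on the source sequence. Write

$$
x_j=x_{r,j},\qquad \phi_j=F_{r/N}(j/N),\qquad b_j(x)=1-w\big((r+j)/N\big)P_\lambda(x).
$$

Each $b_j$ is $\lambda$-Lipschitz on $[0,1]$. Center each increment of $x_j$ at its conditional mean given the past and the current action, and let $M_j$ be the resulting martingale. By Section II-C,

$$
x_{j+1}-x_j\le b_j(x_j)/N+M_{j+1}-M_j+O(n^{-2}).
$$

Doob's inequality gives $\mathbb E\max_{j\le m}|M_j|=O(n^{-1/2})$. Whenever $\phi_{j+1}<1$, we also have

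$$
\phi_{j+1}-\phi_j=b_j(\phi_j)/N+O(n^{-2}).
$$

Let $D_j=x_j-\phi_j$. If $D_j>0$, then $\phi_l<1$ for all $l\le j$. Summing increments from the last index $i<j$ with $D_i\le0$ gives

$$
D_j^+\le2\max_{l\le m}|M_l|+\frac\lambda N\sum_{l<j}D_l^++O(1/n).
$$

This bound is trivial if $D_j\le0$. The discrete Gronwall inequality yields

$$
\mathbb E\Big[\max_{j\le m}\big(x_{r,j}-F_{r/N}(j/N)\big)^+\,\Big|\,(\delta(t))_{t\ge0}\Big]=O(n^{-1/2}).\tag{22}
$$

*Removing the source fluctuations.* Fix $1\le t\le T$. Let $a_i$ count the indices $j\in\{1,\ldots,\min(m,t)\}$ for which receiver $i$ has timestamp below $t-j$ at the beginning of slot $t$. These indices form an initial segment, so

$$
v_i(t)\ge\sum_{j=1}^{a_i}\delta(t-j)\ge\alpha a_i-\max_{k\le\min(m,t)}\Big|\sum_{j=1}^k(\delta(t-j)-\alpha)\Big|.
$$

By Doob's inequality, the maximum has expectation at most $2\sqrt{\alpha m}$. This step allows any dependence between $a_i$ and the source. Summing over $i$ and $t$ gives

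$$
\frac1{T\alpha nN}\sum_{t=1}^T\sum_{i=1}^n\mathbb Ev_i(t)\ge\frac1T\sum_{r=0}^{T-m}\frac1N\sum_{j=1}^m\mathbb E[1-x_{r,j}]-2\sqrt{L/\beta}.\tag{23}
$$

*Averaging.* By monotonicity and (6), for every $s\in[(r-1)/N,r/N]$,

$$
\frac1N\sum_{j=1}^m\big(1-F_{r/N}(j/N)\big)\ge\int_0^L(1-F_s(a))\,da-O(1/N).
$$

As $r$ ranges over $0,\ldots,T-m$, these intervals cover a period except for a fraction at most $m/T$. By (22), the right side of (23) is at least

$$
\mathbb EA_L(w)-Lm/T-O(n^{-1/2})-2\sqrt{L/\beta}.
$$

The hypothesis and Jensen's inequality give $\mathbb EA_L(w)\ge g+\eta(\mathbb E\langle w\rangle)^2$. Action costs are nonnegative, and $\beta\le n/p$. Taking the limit superior in $T$ proves the proposition. ∎

## Appendix B: Proof of Proposition 2

Let $B=\lceil\sqrt N\rceil$ and $\gamma=\langle w\rangle$. Sample in every slot divisible by $B$. In any other slot $t$, idle with probability

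$$
\bar w_t=N\int_{t/N}^{(t+1)/N}w(s)\,ds,
$$

using independent coins. Otherwise, serve a receiver with the largest VAoI.

Condition on the source sequence, and fix $r$ with $\delta(r)=1$. From slot $r+B$ onward, the transmitter has timestamp at least $r$. While $x_{r,j}<1$, every receiver with the largest VAoI has timestamp below $r$. Each successful direct transmission then increases $x_{r,j}$ by $1/n$.

*Large ages.* Choose a constant $L$ such that, for all large $n$ and all $j\ge LN$, the mean number of successful direct transmissions in slots $r+B,\ldots,r+j-1$ is at least $p(1-\gamma)j/2\ge2n$. Periodicity makes this possible uniformly in $r$. The successes are independent, so the Chernoff bound gives

$$
\mathbb P(x_{r,j}<1)\le e^{-p(1-\gamma)j/16}.
$$

The sum of these probabilities over $j>m=\lfloor LN\rfloor$ is exponentially small in $n$.

*Ages up to $m$.* Use the notation of Appendix A, now with $b_j=1-\bar w_{r+j}P_\lambda$, and center increments before the current coin is tossed. While $x_j<1$, the mean increment is at least $b_j(x_j)/N-O(n^{-2})$, except in the first $B$ slots and in sampling slots. There are $O(\sqrt N)$ such exceptions, each with deficit $O(1/N)$. Also,

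$$
\phi_{j+1}-\phi_j\le b_j(\phi_j)/N+O(n^{-2})
$$

holds for every $j$. If $\phi_j>x_j$, then $x_l<1$ for all $l\le j$. The argument for (22), applied to $\phi_j-x_j$, therefore gives

$$
\mathbb E\max_{j\le m}(\phi_j-x_j)^+=O(n^{-1/2}).
$$

Combining the two ranges with (6), we obtain, for every $s\in[r/N,(r+1)/N]$,

$$
\frac1N\sum_{j\ge1}\mathbb E[1-x_{r,j}]\le\int_0^\infty(1-F_s(a))\,da+O(n^{-1/2}).
$$

Averaging over $r$ in (3) bounds the normalized age cost by $A(w)+O(n^{-1/2})$. The action cost is at most $C_s+C_{\rm tx}$ per slot, and the normalizing factor is $\alpha nN=n\beta$. ∎

## Appendix C: Proof of Lemma 1

Clearly $\inf_wA_L(w)\le\Gamma\le1/2$. For the reverse bound, let $L>4$, and take a schedule with $A_L(w)\le1$. Write $H(s,t)=1-F_s(t-s)$.

The average over $\theta$ of $\iint_{\theta\le s\le t\le\theta+L}H\,ds\,dt$ equals $\langle\int_0^L(L-a)(1-F_s(a))\,da\rangle$. After a time shift, we may therefore assume that

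$$
\iint_{0\le s\le t\le L}H(s,t)\,ds\,dt\le LA_L(w)\le L.
$$

There are then $s_0\in[0,\sqrt L]$ and $t_0\in[L-\sqrt L,L]$ such that

$$
\int_{s_0}^LH(s_0,t)\,dt\le\sqrt L,\qquad \int_0^{t_0}H(s,t_0)\,ds\le\sqrt L.
$$

Let $\tilde w$ equal $w$ on $[s_0,t_0)$ and zero on $[t_0,t_0+1)$, and extend it periodically.

Under $\tilde w$, every version born in $[s_0,t_0]$ finishes by time $t_0+1$. Together, these versions cost at most $LA_L(w)$ before $t_0$, and at most $\sqrt L$ afterward.

A version born in $[t_0,t_0+1)$ costs at most $1$ before the period ends. By (6), it then stays ahead of the version born at the start of the next period, whose total cost is at most $\sqrt L+1$. Hence

$$
\Gamma\le A(\tilde w)\le\frac{LA_L(w)+2\sqrt L+2}{L-2\sqrt L+1}.
$$

Taking the infimum over $w$ and letting $L\to\infty$ proves the lemma. ∎
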